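# A short proof, and a correction, of the limit theorem for the Bardet–Dimby outlier detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short derivation of the null distribution of the outlier detector $\widehat D_{J_n}$ of Bardet and Dimby (2017). Their theorem states that $P(\widehat D_{J_n}\le x)\sim(1-e^{-x})^{J_n}$ when $J_n\to\infty$ and $J_n=o(\log n)$. As a statement about a ratio of probabilities at fixed $x$, this is false. Under exactly the original hypotheses, we prove that $\widehat D_{J_n}$ is equivalent in probability to a variable with the stated distribution function. The two distribution functions are uniformly close, as the test requires, if $J_n\log J_n=o(\log n)$, and this condition cannot be weakened. For smooth tails, including all the examples of Bardet and Dimby, $J_n=o(\log n)$ suffices.

## 1 Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $n$ independent copies of a positive, unbounded random variable $X$. For $J=J_n<n$, put

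$$
Y_j=j\log\frac{X_{(n-j+1)}}{X_{(n-j)}},\qquad
\widehat L_J=\operatorname{median}(Y_1,\dots,Y_J),\qquad
\widehat D_J=\frac{\log 2}{\widehat L_J}\,\max_{j\le J}Y_j .
$$

For even $J$, the median may be any number between the two middle values. We set $\widehat D_J=\infty$ if $\widehat L_J=0$.

Bardet and Dimby (2017) declare that the sample contains outliers when $\widehat D_J$ is large. Their Theorem 3.1 concerns two classes of tails, recalled below, and sequences such that

$$
J_n\to\infty,\qquad J_n/\log n\to0. \tag{1.1}
$$

Its conclusion is

$$
P(\widehat D_J\le x)\sim F_J(x):=(1-e^{-x})^J, \tag{1.2}
$$

where $\sim$ means that the ratio tends to $1$.

**In this literal form the theorem is false.** A maximum is never smaller than a median, so the left side of (1.2) vanishes for $0<x<\log2$. We shall see that (1.2) fails for large fixed $x$ too. We therefore prove corrected statements, and show by counterexamples that the changes are necessary.

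The original argument first finds the limit law of a fixed number of spacings and evaluates it by a $J$-fold integral. It then lets $J$ grow through a Taylor expansion of a $J$-dimensional distribution function, and it treats the two classes in turn. None of these steps is needed here. For both classes at once, the rescaled $Y_j$ are uniformly close to independent exponential variables, and hence so are their maximum and their median.

The tools are classical. The exponential variables come from the representation of Rényi (1953). Beirlant *et al.* (2002) used it to approximate log-spacings of Pareto-type samples. Bhattacharya *et al.* (2018) and Bhattacharya and Beirlant (2019) used the same coupling, under second-order conditions, to calibrate outlier tests based on trimmed Hill statistics. Proposition 1 is a known form of the uniform convergence theorem of regular variation (see Bingham *et al.*, 1987), and we include the usual measure-theoretic proof. Our last counterexample relies on rounding, whose effect on the Hill estimator was studied by Matsui *et al.* (2013). We know of no other proof or earlier correction of (1.2).

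Section 2 gives the definitions and the exponential approximation. Section 3 states the theorem and the counterexamples, and Section 4 contains the proofs.

## 2 Definitions and probabilistic results

Write $G(x)=P(X>x)$ and $G^{-1}(u)=\sup\{x:G(x)\ge u\}$. The two classes are defined by expansions as $u\to0$, required for each fixed $\theta>0$. No uniformity in $\theta$ is assumed.

- $G^{-1}\in A_1'$ if, for some function $f_1\to\infty$ and constants $C_1$ and $C_2\ne0$,
$$G^{-1}(\theta u)=f_1(u)\Big(1+\frac{C_1+C_2\log\theta}{\log u}+O\Big(\frac1{\log^2u}\Big)\Big).$$
- $G^{-1}\in A_2$ if, for some function $g_1\to\infty$ and some $a>0$,
$$G^{-1}(\theta u)=\theta^{-a}g_1(u)\Big(1+O\Big(\frac1{|\log u|}\Big)\Big).$$

The condition $C_2\neq0$ expresses the original requirement that $\theta\mapsto C_1+C_2\log\theta$ be a diffeomorphism.

Consider the nondecreasing function
$$h(t)=\log G^{-1}(e^{-t}),\qquad t>0.$$
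Take $u=e^{-t}$, divide the expansion at $\theta=e^{-s}$ by the one at $\theta=1$, and take logarithms. In both classes this gives, for each $s\ge0$,

$$
h(t+s)-h(t)=c\,s\,t^{-p}+O(t^{-p-1}),\qquad t\to\infty. \tag{2.1}
$$

Here $(p,c)=(1,C_2)$ for $A_1'$ and $(p,c)=(0,a)$ for $A_2$. Monotonicity of $h$ forces $c>0$.

**Proposition 1.** *If $G^{-1}\in A_1'\cup A_2$, then (2.1) holds uniformly in $s\in[0,S]$, for every $S>0$.*

Rényi's representation is the following fact. Let $T_1\ge\dots\ge T_n$ be the decreasing rearrangement of $n$ independent standard exponential variables, and let $T_{n+1}=0$. Then
$$E_j=j(T_j-T_{j+1}),\qquad 1\le j\le n,$$
are again independent and standard exponential. Thus $T_k=\sum_{j=k}^nE_j/j$ has mean within $1/k$ of $\log(n/k)$ and variance at most $2/k$, so that

$$
\mathbb E\big(T_k-\log(n/k)\big)^2\le 3/k,\qquad 1\le k\le n. \tag{2.2}
$$

By the quantile transformation we may, and always do, realize the sample so that $\log X_{(n-j+1)}=h(T_j)$. The rescaled spacings are then

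$$
Z_j:=\frac{(\log n)^p}{c}\,Y_j=\frac{(\log n)^p}{c}\;j\,\Big(h\big(T_{j+1}+E_j/j\big)-h(T_{j+1})\Big). \tag{2.3}
$$

Put
$$M_n=\max_{j\le J}E_j,\qquad \Delta_n=\max_{j\le J}|Z_j-E_j|.$$
The distribution function of $M_n$ is exactly $F_J$.

**Proposition 2.** *If $G^{-1}\in A_1'\cup A_2$ and (1.1) holds, then $\Delta_n=O_P(J/\log n)$.*

We also consider a condition of von Mises type: $h$ is differentiable for large $t$ and, for some $p\ge0$ and $c>0$,

$$
t^p\,h'(t)=c+O(t^{-1/2}). \tag{2.4}
$$

**Proposition 3.** *If (2.4) and (1.1) hold, and $Z_j$ is defined with these $p$ and $c$, then $\Delta_n=O_P(\log J/\sqrt{\log n})$.*

**Example 2.1.** When $X$ has a continuous positive density $f$ in its tail, $h'(t)=G(x)/(xf(x))$ at $x=G^{-1}(e^{-t})$. This gives (2.4) for all the distributions listed by Bardet and Dimby.

- **Pareto, Burr, absolute Student and Cauchy.** Here $f(x)=Cx^{-1-1/a}(1+O(x^{-b}))$ with $b>0$. Hence $h'(t)=a+O(e^{-abt})$.
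- **Exponential, Weibull, Gamma, absolute Gaussian.** Here $f(x)=Cx^\beta e^{-\lambda x^k}$. Integration by parts gives $G(x)/(xf(x))=(k\lambda x^k)^{-1}(1+O(x^{-k}))$. With $\gamma=(\beta+1-k)/k$, it follows that $\lambda x^k=t+\gamma\log t+O(1)$, and
$$t\,h'(t)=\frac1k-\frac{\gamma\log t}{kt}+O(1/t).$$
- **Standard log-normal.** Mills' ratio gives $h'=h^{-1}(1+O(h^{-2}))$ and $h(t)^2=2t+O(\log t)$. Hence $t^{1/2}h'(t)=2^{-1/2}+O(t^{-1}\log t)$.

**Remark 1.** When $\gamma\ne0$, the term in $t^{-1}\log t$ is incompatible with (2.1). So the absolute Gaussian law and the Gamma laws of shape other than $1$ are not in $A_1'$, although they were given as examples of that class. Condition (2.4) covers them.

## 3 The null distribution of the detector

The test of nominal level $\alpha\in(0,1)$ rejects when $\widehat D_J>t_{n,\alpha}$, where $F_J(t_{n,\alpha})=1-\alpha$.

**Theorem 3.1.** *Assume (1.1).*

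*(i) If $G^{-1}\in A_1'\cup A_2$, then*
$$
\frac{\widehat D_J}{M_n}=1+O_P\Big(\frac1{\sqrt J}+\frac J{\log n}\Big),\qquad\text{where } P(M_n\le x)=(1-e^{-x})^J\text{ for all }x>0. \tag{3.1}
$$

*(ii) If $G^{-1}\in A_1'\cup A_2$ and $J\log J/\log n\to0$, then*
$$
\sup_{x>0}\big|P(\widehat D_J\le x)-(1-e^{-x})^J\big|\longrightarrow0. \tag{3.2}
$$

*(iii) If (2.4) holds, then (3.2) holds with no further condition on $J$.*

**Remark 2.** If $x_n-\log J$ is bounded below, then $F_J(x_n)$ stays away from $0$ for large $n$. So (3.2) gives the equivalence (1.2) at every such $x=x_n$. In particular, $P(\widehat D_J>t_{n,\alpha})\to\alpha$. The choice $J_n=1+\lfloor4\log^{3/4}n\rfloor$ recommended by Bardet and Dimby satisfies the condition in (ii).

The next two propositions are not used to prove the theorem. The first shows that (1.2) cannot be saved by taking $x$ fixed and large, even when the $Y_j$ are exactly exponential.

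**Proposition 4.** *Let $X$ be Pareto and let $J_n\to\infty$ through odd values. Then for every fixed $x\ge\log4$,*
$$P(\widehat D_J\le x)/F_J(x)\to\infty.$$

The second shows that, among sequences satisfying (1.1), the condition in (ii) is necessary for (3.2) to hold throughout $A_1'\cup A_2$.

**Proposition 5.** *Assume (1.1) and $\limsup J_n\log J_n/\log n>0$. Then there is a distribution with $G^{-1}\in A_2$ such that, for every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}P(\widehat D_J>t_{n,\alpha})\ \ge\ 1-(1-\alpha)^{\exp(1/8)}\ >\ \alpha .$$

## 4 Proofs

**Proof of Proposition 1.** Let $r(t)=h(t)-c\int_1^tv^{-p}\,dv$, a Borel function. Uniformly for bounded $s$, we have $\int_t^{t+s}v^{-p}\,dv=st^{-p}+O(t^{-p-1})$. So (2.1) says that $r(t+s)-r(t)=O(t^{-p-1})$ for each $s\ge0$, and we must show that this is uniform on $[0,S]$.

If it is not, there are $t_k\to\infty$ and $t_k'\in[t_k,t_k+S]$ with
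$$|r(t_k')-r(t_k)|>2k\,t_k^{-p-1}.$$
For either choice $v_k=t_k$ or $v_k=t_k'$, each $s$ belongs to only finitely many of the sets
$$\{s\in[0,2S]:\ |r(v_k+s)-r(v_k)|>k\,t_k^{-p-1}\}.$$
Their Lebesgue measures therefore tend to $0$, by dominated convergence. For large $k$ there is thus a point $w\in[t_k+S,t_k+2S]$ such that $r(w)$ is within $k\,t_k^{-p-1}$ of both $r(t_k)$ and $r(t_k')$. This contradicts the triangle inequality. ∎

**Proof of Proposition 2.** Apply (2.2) to $T_1$, to $T_{J+1}$, and to the largest term of the exponential sample $(E_1,\dots,E_J)$. Since $T_j$ is monotone in $j$, we get

$$
\max_{j\le J+1}|T_j-\log n|=O_P(\log J),\qquad M_n=\log J+O_P(1). \tag{4.1}
$$

Moreover $P(\max_jE_j/j>S)\le\sum_{j\ge1}e^{-jS}$, which is arbitrarily small for large $S$. We may therefore use Proposition 1 in (2.3), with $t=T_{j+1}$ and $s=E_j/j$. Uniformly in $j\le J$,

$$
Z_j=\Big(\frac{\log n}{T_{j+1}}\Big)^p\Big(E_j+O_P\Big(\frac J{\log n}\Big)\Big)=E_j+O_P\Big(\frac{\log^2J+J}{\log n}\Big).
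$$

Since $\log^2J=O(J)$, this is the claim. ∎

**Proof of Proposition 3.** The estimates (4.1) do not involve $h$. With probability tending to $1$, the mean value theorem gives $Z_j=E_j(\log n)^ph'(\theta_j)/c$ with $\theta_j\in[T_{j+1},T_j]$, for all $j\le J$. By (2.4) and (4.1), $Z_j=E_j(1+O_P(1/\sqrt{\log n}))$ uniformly in $j$. Finally, $E_j\le M_n=O_P(\log J)$. ∎

**Proof of Theorem 3.1.** We have $\Delta_n=O_P(\delta_n)$ with $\delta_n\to0$. Here $\delta_n=J/\log n$ in (i) and (ii), and $\delta_n=\log J/\sqrt{\log n}$ in (iii).

Each order statistic of $(Z_1,\dots,Z_J)$ is within $\Delta_n$ of the corresponding order statistic of $(E_1,\dots,E_J)$. By (2.2), the middle values of the latter sample are $\log2+O_P(J^{-1/2})$. Rescaling the $Y_j$ does not change $\widehat D_J$, and $M_n\to\infty$ in probability. Hence

$$
\widehat D_J=\log2\;\frac{M_n+O_P(\delta_n)}{\log2+O_P(J^{-1/2}+\delta_n)}=M_n\big(1+O_P(J^{-1/2}+\delta_n)\big).
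$$

This proves (i).

In (ii) and (iii) we have $\delta_n\log J\to0$, so (4.1) gives $\widehat D_J-M_n\to0$ in probability. The density $Je^{-x}(1-e^{-x})^{J-1}$ of $M_n$ is a binomial probability, and so is at most $1$. Therefore, for every $\varepsilon>0$,

$$
\sup_{x>0}|P(\widehat D_J\le x)-F_J(x)|\le\varepsilon+P(|\widehat D_J-M_n|>\varepsilon),
$$

and (3.2) follows. ∎

The theorem is now proved. The rest of this section concerns the counterexamples.

**Proof of Proposition 4.** Here $h$ is affine, so $Z_j=E_j$. Write $J=2m+1$ and $\rho=x/\log2\ge2$. The event $\{\widehat D_J\le x\}$ says that the minimum of the uniform variables $e^{-E_j}$ is at least the $\rho$-th power of their median. Integrating over the value of that median,

$$
P(\widehat D_J\le x)=\frac{(2m+1)!}{(m!)^2}\int_0^1\big[(1-u)(u-u^\rho)\big]^m\,du .
$$

The $m$-th root of this probability tends to $\mu=\max_{0\le u\le1}4(1-u)(u-u^\rho)$. Put $z=e^{-x}=2^{-\rho}$ and take $u=(1-z)/2$. Then $u^\rho\le z(1-z)^2$, so

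$$
\mu\ge(1-z^2)(1-2z+2z^2)=(1-z)^2+2z^3(1-z)>(1-z)^2 .
$$

Since $F_J(x)^{1/m}\to(1-z)^2$, the ratio tends to infinity. ∎

**Proof of Proposition 5.** We round a Pareto law so as to lower the median $\widehat L_J$ by an amount of order $1/\log J$.

*The distribution.* Define the following quantities, which all depend on $n$:
$$m=\lfloor\log J\rfloor,\qquad \eta=\frac{\log2}{m+1/4},\qquad y=(m+1/8)\,\eta=\log2-\eta/8 .$$
Let $\ell_n$ and $\ell_n'$ be multiples of $\eta$ within $\eta$ of $J/2$ and $2J$ respectively, and let $I_n=(\ell_n/n,\ \ell_n'/n]$.

Choose an infinite set $\mathcal N$ of large integers on which $J\log J/\log n$ is bounded away from $0$. Take it so sparse that $I_{n'}\subset(0,n^{-2})$ whenever $n<n'$ in $\mathcal N$. The intervals $I_n$, $n\in\mathcal N$, are then disjoint subsets of $(0,1)$. Define
$$q(u)=\frac\eta n\Big\lceil\frac{nu}\eta\Big\rceil\quad\text{for }u\in I_n,\ n\in\mathcal N,\qquad q(u)=u\quad\text{otherwise.}$$

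The function $q$ is nondecreasing and left-continuous. So $X=1/q(U)$, with $U$ uniform on $(0,1)$, has $G^{-1}=1/q$. On $I_n$ we have $|\log u|\le\log n$ and
$$0\le q(u)/u-1\le\eta/\ell_n=O\big(1/(J\log J)\big)=O(1/\log n).$$
Thus $G^{-1}(u)=u^{-1}(1+O(1/|\log u|))$, so $G^{-1}\in A_2$ with $a=1$, and $Z_j=Y_j$. From now on, $n\to\infty$ in $\mathcal N$.

*The spacings.* The variables $U_j=e^{-T_j}$ are increasing uniform order statistics. By their standard representation, we may write $U_j=\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Put
$$N_j=\lceil\Gamma_j/\eta\rceil,\qquad R_j=\eta N_j-\Gamma_j,\qquad \mathcal F_j=\sigma(\Gamma_1,\dots,\Gamma_j).$$
A standard exponential variable reduced modulo $\eta$ has density $e^{-v}/(1-e^{-\eta})$. Hence, given $\mathcal F_{j-1}$, the variable $R_j$ has density $\eta^{-1}(1+O(\eta))$ on $[0,\eta)$, with an absolute implied constant.

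In particular, the probability that one of $\Gamma_1,\dots,\Gamma_{J+1}$ lies within $n^{-1/3}$ of $\eta\mathbb Z$ is $O(Jn^{-1/3}/\eta)=o(1)$. Also $\max_{j\le J+1}|nU_j-\Gamma_j|=O_P(Jn^{-1/2})$. Together with Kolmogorov's maximal inequality, these bounds show that, with probability tending to $1$,
$$U_1>n^{-2},\qquad\text{and}\qquad \lceil nU_j/\eta\rceil=N_j,\quad |\Gamma_j-j|\le J^{2/3}\quad\text{for all }j\le J+1.$$
On this event, and for large $n$, we distinguish two ranges of $j$.

- If $j\le J/2-2J^{2/3}$, neither $U_j$ nor $U_{j+1}$ is rounded. So $Y_j=E_j$.
- If $J/2+2J^{2/3}\le j\le J$, both lie in $I_n$, and $Y_j=j\log(N_{j+1}/N_j)$. Uniformly in this range,
$$N_j(e^{y/j}-1)=(y/\eta)\big(1+O(J^{-1/3})\big)=m+1/8+o(1).$$
So $Y_j>y$ if and only if $N_{j+1}-N_j>m$.

*The median.* For the first range, the events $\{E_j>y\}$ are independent, each with probability
$$\tfrac12e^{\eta/8}=\tfrac12+\tfrac\eta{16}+O(\eta^2).$$
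For the second, let $B_j$ be the indicator of the event $\{N_{j+1}-N_j>m\}=\{\Gamma_{j+1}-\Gamma_j>m\eta+R_j\}$. Then
$$\mathbb E[B_j\mid\mathcal F_{j-1}]=e^{-m\eta}\,\mathbb E[e^{-R_j}\mid\mathcal F_{j-1}]=\tfrac12e^{\eta/4}\big(1-\tfrac\eta2+O(\eta^2)\big)=\tfrac12-\tfrac\eta8+O(\eta^2).$$
The variable $B_j-\mathbb E[B_j\mid\mathcal F_{j-1}]$ is bounded and $\mathcal F_{j+1}$-measurable. Two such variables are therefore orthogonal when their indices differ by at least $2$, and their sum over the second range is $O_P(\sqrt J)$.

Adding the two ranges and the $O(J^{2/3})$ remaining indices gives
$$\#\{j\le J:\ Y_j>y\}=\frac J2-\frac{J\eta}{32}+O_P(J\eta^2+J^{2/3}).$$
The error term is $o_P(J\eta)$, and $J\eta\to\infty$. Hence $\widehat L_J\le y$ with probability tending to $1$.

*The level.* Proposition 2 gives $\max_{j\le J}Y_j=M_n+o_P(1)$, and (4.1) gives $M_n/m\to1$ in probability. Since $(\log2)/y=1+1/(8m+1)$, we obtain, with probability tending to $1$,
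$$\widehat D_J\ge\big(M_n+o_P(1)\big)\Big(1+\frac1{8m+1}\Big)=M_n+\frac18+o_P(1).$$
As the density of $M_n$ is at most $1$, it follows that
$$P(\widehat D_J>t_{n,\alpha})\ge1-F_J(t_{n,\alpha}-1/8)-o(1).$$
Finally $Je^{-t_{n,\alpha}}\to-\log(1-\alpha)$, so $F_J(t_{n,\alpha}-1/8)\to(1-\alpha)^{\exp(1/8)}$. ∎
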